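\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[titletoc]{appendix}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vech}{\mathrm{vech}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Kernel Forecasting of Covariance Matrices and the Cost of Daily Aggregation in Reversible Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel weighting of intraday returns can improve covariance forecasts. We determine which kernel is best in the worst case and how large the improvement can be, under quadratic loss and for any number of assets. Suppose that the spot covariance is a square integrable function of a stationary, ergodic, time-reversible Markov state. Then the one-sided exponential kernel whose bandwidth is the forecast horizon divided by $\sqrt3$ has at most $1+\sqrt3/2$ times the risk of an oracle who knows the model and the state. No forecast based on past prices and past spot covariances has a smaller worst-case ratio, even if it is nonlinear and uses the true model. For one-day forecasts based on daily integrated covariances the best ratio is exactly $2$. Next, assuming only a completely monotone autocovariance, we convert every linear intraday forecast over $H$ days into a forecast from daily aggregates whose risk is larger by a factor of at most $1+\sqrt3/(2H)$. This factor is sharp. Without drift and leverage, both upper bounds hold in finite samples for forecasts of realized covariance. With drift, leverage and compound Poisson jumps, under moment conditions, a threshold kernel estimator attains the minimax ratio in the high-frequency limit.
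\end{abstract}

\noindent\textbf{\textit{Keywords:}} high-frequency data; kernel estimation; covariance forecasting; minimax risk; temporal aggregation

\noindent MOS subject classification: 62M20, 62C20, 60G25.

\section{Introduction}

Forecasts of integrated covariance are a basic input to portfolio choice and risk management. The usual practice is to compress each day of high-frequency data into a realized covariance matrix and then to fit a time series model, such as the vector heterogeneous autoregression (VHAR) of Corsi (2009) and Chiriac and Voev (2011). Mustafayeva and Wang (2019) replace realized covariance by a kernel-weighted version, and report much smaller forecast losses in a simulated Heston model. Their finding raises two questions. Which kernel and bandwidth should be used when the model is unknown? And how much can intraday weighting gain? In this paper we answer both with sharp constants, over a nonparametric class that contains the usual stationary diffusion models of volatility.

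Two bodies of work are relevant. The first concerns the choice of weights. Muth (1960) shows that exponential weights are optimal for a random walk observed with noise. Foster and Nelson (1996), Figueroa-L\'opez and Li (2020) and Figueroa-L\'opez and Wu (2022) show that exponential kernels are asymptotically optimal among kernels for spot volatility. Their bandwidth tends to zero and depends on the unknown volatility of volatility. Ghysels et al.\ (2006) estimate intraday forecasting weights empirically.

The second concerns the information lost through aggregation. Working (1960), Amemiya and Wu (1972), Tiao (1972) and L\"utkepohl (1987) study aggregation in specified autoregressive and moving average models. The work closest to ours is Andersen et al.\ (2004). In the eigenfunction models of Meddahi (2001) they compare forecasts from realized volatility with the infeasible forecast from the latent state, and find a moderate loss in several calibrated examples. These comparisons are made one model at a time. We look for bounds that hold in all models of the class at once.

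We make three contributions. First, we solve the minimax problem for the ratio of the quadratic risk of a forecast to that of the oracle. When the spot covariance is driven by a stationary reversible Markov state, the minimax ratio is $1+\sqrt3/2$. It is attained by the exponential kernel with bandwidth $H/\sqrt3$, where $H$ is the horizon, and by no other fixed scalar kernel. We also find the minimax ratio for data aggregated over blocks of any length up to $H$.

Second, for every process with a completely monotone matrix autocovariance, we prove that daily aggregation multiplies the risk of the best linear $H$-day forecast by at most $1+\sqrt3/(2H)$. This is the value for a single Brownian motion, which goes back to the calculations of Working (1960) and Tiao (1972). What is new is that no number of assets or factors, and no roughness or long memory within the class, can make the loss larger. The proof gives an explicit daily substitute for each kernel.

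Third, we carry the bounds over to discretely observed prices with jumps. They hold in finite samples when there is no drift or leverage. With drift and leverage, the minimax bound holds for the threshold estimator in the high-frequency limit.

The rest of the paper is organized as follows. Section \ref{sec:setup} gives the setup, Section \ref{sec:minimax} the minimax theorem and Section \ref{sec:daily} the aggregation theorem. Section \ref{sec:jumps} treats discrete observations and jumps. Section \ref{sec:appl} applies the results to VHAR forecasts, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Kernel Covariance Forecasting}

\subsection{Theoretical Setup and the Kernel Forecast}\label{sec:setup}

On a probability space with filtration $(\cF_t)_{t\in\mathbb R}$, let the $d$-dimensional log-price satisfy
\begin{equation}\label{eq:X}
dX(t)=\mu(t)dt+\theta(t)dW(t)+dJ(t),\qquad \Sigma(t)=\theta(t)\theta(t)^\top ,
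\end{equation}
where $W$ is a standard Brownian motion and $J$ is a jump process. Put $V(t)=\vech\,\Sigma(t)\in\mathbb R^m$, with $m=d(d+1)/2$. At time $0$ we wish to forecast the integrated covariance $IC$ over the horizon $H>0$. We denote its lagged value by $IC^-$, so that
\[
IC=\int_0^HV(s)ds,\qquad IC^-=\int_{-H}^0V(s)ds .
\]
The \textit{risk matrix} of a forecast $F$ and the \textit{oracle risk} are
\[
\cR(F)=\E\left[(IC-F)(IC-F)^\top\right],\qquad \cR^*=\cR\left(\E[IC\mid\cF_0]\right).
\]
We write $P\preceq P'$ if $P'-P$ is positive semidefinite. An inequality between risk matrices implies the same inequality for every quadratic risk $\Tr[\Lambda\cR(F)]$ with $\Lambda\succeq0$. This includes the Euclidean and Frobenius losses and the squared error for the variance of any fixed portfolio.

\begin{assumption}\label{as:cm}\normalfont
The process $V$ is measurable and square integrable, with constant mean $\bar V$, and
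\[
\Cov(V(s),V(t))=\int_{(0,\infty)}e^{-\lambda|t-s|}M(d\lambda)
\]
for a finite measure $M$ with values in the symmetric positive semidefinite matrices.
\end{assumption}

Assumption \ref{as:cm} says that the autocovariance is completely monotone. It allows long memory, through mass near $\lambda=0$, and rough paths, through a heavy tail of $M$. To compare with the oracle we need more structure.

\begin{assumption}\label{as:model}\normalfont
One of the following holds.
\begin{enumerate}
\item[(a)] $V(t)=f(Z(t))$ is square integrable, where $Z$ is a stationary, ergodic, time-reversible Markov process with respect to $(\cF_t)$, whose semigroup is strongly continuous on $L^2$.
\item[(b)] $V(t)=\bar V+\sum_kv_k\int_{-\infty}^tg_k(t-s)dL_k(s)$, where the sum is finite, $v_k\in\mathbb R^m$, the $g_k\in L^2(0,\infty)$ are completely monotone, and the $L_k$ have mutually orthogonal $(\cF_t)$-martingale increments with $\E(L_k(t)-L_k(s))^2=|t-s|$.
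\end{enumerate}
\end{assumption}

Assumption \ref{as:model} implies Assumption \ref{as:cm}, by Lemma \ref{lem:models}. Stationary scalar diffusions are reversible (see e.g.\ Hansen and Scheinkman (1995)), and so are vectors of independent reversible processes. Hence (a) covers any square integrable function of independent stationary Heston, log-normal or GARCH diffusion factors. The state may be hidden and of any dimension. Part (b) covers the Ornstein--Uhlenbeck superpositions of Barndorff-Nielsen and Shephard (2001) and rough Volterra models with completely monotone response. Leverage is allowed in both parts.

For an $m\times m$ kernel $K$ with entries in $L^1\cap L^2(0,\infty)$, the \textit{kernel forecast} is
\begin{equation}\label{eq:FK}
F_K=H\bar V+\int_0^\infty K(s)\left(V(-s)-\bar V\right)ds .
\end{equation}
A scalar kernel stands for a multiple of the identity $I$. If $\int K=HI$, the mean cancels. For a scalar kernel, $F_K$ is then $H$ times a kernel-weighted integrated covariance $KCV(0)$ in the sense of Kristensen (2010) and Mustafayeva and Wang (2019). It can be estimated from high-frequency returns, and we return to this in Section \ref{sec:jumps}.

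For $\ell>0$ we call the intervals $(j\ell,(j+1)\ell]$, $j\ge0$, \textit{blocks}. Let $\cG_\ell$ be the $\sigma$-field generated by the integrals of $V(-s)$ over the blocks. When $\ell$ is one day, this is the information in all past daily integrated covariances. Let $\cG_0$ be generated by the whole path of $\Sigma$ and all increments of $X$ up to time $0$.

\subsection{Minimax Properties of the Kernel Forecast}\label{sec:minimax}

For $0\le\ell\le H$ put
\[
r=\sqrt{\frac{3}{4-\ell^2/H^2}},\qquad q=\frac{H-r\ell}{H+r\ell},
\]
and define scalar kernels of total mass $H$ by
\begin{equation}\label{eq:Kl}
K_0(s)=\sqrt3\,e^{-\sqrt3s/H},\qquad
K_\ell(s)=\frac H\ell(1-q)q^j\ \text{ on the $j$-th block, for }\ell>0 .
\end{equation}
The forecasts $F_{K_\ell}$ involve no unknown parameter. Their weights are nonnegative, so they always give positive semidefinite covariance matrices.

\begin{thm}\label{thm:minimax}
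Let $0\le\ell\le H$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:cm}, $\cR(F_{K_\ell})\preceq\frac{1+r}2\,\cR(IC^-)$. Under Assumption \ref{as:model},
\begin{equation}\label{eq:oracle}
\cR(F_{K_\ell})\preceq(1+r)\,\cR^* .
\end{equation}
\item[(ii)] Let $\Lambda\succeq0$ be nonzero and let $c<1+r$. There is a model satisfying Assumption \ref{as:model}(a), with $I\preceq\Sigma\preceq3I$ and without drift, jumps or leverage, in which every square integrable $\cG_\ell$-measurable forecast $F$ satisfies
\[
\Tr[\Lambda\cR(F)]\ge c\,\Tr[\Lambda\cR^*],\qquad\text{and}\quad \Tr[\Lambda\cR^*]>0 .
\]
\item[(iii)] Let $K$ be a scalar kernel, constant on blocks if $\ell>0$. If $\cR(F_K)\preceq(1+r)\cR^*$ in every model satisfying Assumption \ref{as:model}(a), then $K=K_\ell$ almost everywhere.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bound reduces to one inequality for each rate $\lambda$. The lower bound uses one very slow and one very fast factor, which together approach the model of Muth (1960). See Appendix \ref{app:1}.
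\end{proof}

The minimax ratio is therefore exactly $1+r$. It equals $1+\sqrt3/2$ for intraday data and $2$ for $\ell=H$. The forecasts in (ii) may be nonlinear and may depend on the model. So in the worst case nothing is lost by using \eqref{eq:Kl} without knowing the model.

The bandwidth must be of the order of the horizon. By \eqref{eq:ends} below, an exponential kernel of mass $H$ and bandwidth $h$ has worst-case ratio at least $1+\max\{H/(2h),3h/(2H)\}$, which diverges as $h\to0$. A flat window of mass $H$ and length $h$ has worst-case ratio at least $1+\max\{H/h,h/H\}\ge2$.

\medskip\noindent\textbf{Remark: the bivariate case.}
Take two independent stationary Cox--Ingersoll--Ross variances $\sigma_1^2,\sigma_2^2$, and let $\Sigma_{12}=\rho\sigma_1\sigma_2$ with constant $\rho$. The covariance is nonlinear in the state, but Assumption \ref{as:model}(a) holds. For all parameter values and every quadratic loss, the risk of $F_{K_0}$ is at most $(2+\sqrt3)/4\approx0.933$ times the risk of the lagged integrated covariance.

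\subsection{Kernel Forecasts and Daily Aggregation}\label{sec:daily}

In a given model, a kernel fitted to that model may do much better than $K_0$, and it may use the intraday paths of all assets. We now bound the advantage of any such kernel over daily data. Let $\ell,H>0$ be arbitrary, and put
\[
p=\frac{\ell}{\sqrt{12}},\qquad\gamma=\frac{H+3p}{H+2p},\qquad A=\frac12+\frac1{\sqrt{12}},\qquad B=\frac12-\frac1{\sqrt{12}} .
\]
Let $h_j(s)=(1-|s/\ell-j|)_+$. Given $K$, define matrices $k_j$ by $k_{-1}=0$ and
\begin{equation}\label{eq:flat}
\ell\,(Ak_j+Bk_{j-1})=\gamma\int_0^\infty h_j(s)K(s)ds+(1-\gamma)H\,I\,\one_{\{j=0\}},\qquad j\ge0 .
\end{equation}
The $k_j$ are absolutely summable, because $0<B<A$. Let $K^\flat$ equal $k_j$ on the $j$-th block. Then $F_{K^\flat}$ uses only block aggregates, and the map $K\mapsto K^\flat$ does not depend on the model.

Let $\cR^{\rm lin}_\ell$ be the risk matrix of the best linear forecast, with intercept, from all past block aggregates. Let $\cR^{\rm lin}_0$ be that of the best linear forecast from $(V(s))_{s\le0}$.

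\begin{thm}\label{thm:daily}
If Assumption \ref{as:cm} holds, then for every matrix kernel $K$
\begin{equation}\label{eq:daily}
\cR(F_{K^\flat})\preceq\left(1+\frac{\sqrt3\,\ell}{2H}\right)\cR(F_K).
\end{equation}
Consequently
\begin{equation}\label{eq:lin}
\cR_0^{\rm lin}\preceq\cR_\ell^{\rm lin}\preceq\left(1+\frac{\sqrt3\,\ell}{2H}\right)\cR_0^{\rm lin}.
\end{equation}
For all $d$, $\ell$ and $H$ the constant is the best possible. It is approached when $M$ is concentrated at a single rate $\lambda\to0$.
\end{thm}

\begin{proof}
We write the risk at rate $\lambda$ as the least cost of splitting the error into a part measured in $L^2$ and a part measured by its derivative. A spline operator controls both parts at once. See Appendix \ref{app:2}.
\end{proof}

Assumption \ref{as:cm} cannot simply be dropped. Take $d=\ell=H=1$ and $V(t)=2+\cos(\xi t+U)$, with $\xi,U$ independent and uniform on $[-\pi,\pi]$. This process is mean-square analytic, so $\cR^{\rm lin}_0=0$. Its daily integrals have a spectral density bounded away from zero, so $\cR_1^{\rm lin}>0$.

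\section{Jump Case: Forecasts from Discrete Observations}\label{sec:jumps}

Suppose now that $X$ is observed at the times $t_i=i\delta$. Put $\Delta_iX=X(t_i)-X(t_{i-1})$ and $Y_i=\vech(\Delta_iX\Delta_iX^\top)$. We consider two settings.

\begin{assumption}\label{as:nolev}\normalfont
The drift is zero, and $J$ is a centred L\'evy process with finite fourth moments. The process $\theta$ is adapted to a filtration $(\mathcal V_t)$ such that $\mathcal V_\infty$, $W$ and $J$ are independent. The $\sigma$-field $\cF_t$ is generated by $\mathcal V_t$ and the increments of $W$ and $J$ up to $t$.
\end{assumption}

In this setting the target is the future realized covariance $RC=\sum_{0<t_i\le H}Y_i$. For a kernel that is constant on the intervals $(j\delta,(j+1)\delta]$, the forecast is
\[
\widehat F_K=\E[RC]+\sum_{i\le0}K(-t_{i-1})(Y_i-\E Y_i).
\]
If $H$ is a multiple of $\delta$ and $\int K=HI$, the means again cancel. We write $\widehat\cR$ and $\widehat\cR^*$ for the risks with $RC$ in place of $IC$.

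\begin{assumption}\label{as:lev}\normalfont
The process $J$ is compound Poisson, and $\sup_t\E[\|\mu(t)\|^4+\|\Sigma(t)\|^4]<\infty$. The threshold $\varrho=\varrho(\delta)$ satisfies $\varrho\to0$ and $\delta/\varrho\to0$ as $\delta\to0$.
\end{assumption}

Here leverage and common jumps in prices and covariances are allowed. Following Mancini (2009) and Mustafayeva and Wang (2019), we discard large increments and set
\[
\widehat F^{\,\rm thr}=\sum_{-T<t_i\le0}K_0(-t_{i-1})\,Y_i\,\one_{\{\|\Delta_iX\|^2\le\varrho\}} .
\]

\begin{thm}\label{thm:jumps}
Suppose that Assumption \ref{as:model} holds.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:nolev}, let $\ell\le H$ be positive multiples of $\delta$. Then, for every $K$ that is constant on the sampling intervals,
\[
\widehat\cR(\widehat F_{K_\ell})\preceq(1+r)\,\widehat\cR^*,\qquad
\widehat\cR(\widehat F_{K^\flat})\preceq\left(1+\frac{\sqrt3\,\ell}{2H}\right)\widehat\cR(\widehat F_K).
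\]
\item[(ii)] Under Assumption \ref{as:lev}, as $\delta\to0$ and $T\to\infty$,
\[
\cR(\widehat F^{\,\rm thr})\to\cR(F_{K_0})\preceq\left(1+\frac{\sqrt3}2\right)\cR^* .
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

Every forecast computed from past returns is $\cG_0$-measurable. By Theorem \ref{thm:minimax}(ii), no such forecast improves on the constant in part (ii) in all models.

\section{Applications: VHAR Forecasts}\label{sec:appl}

Table \ref{tab} evaluates the bounds when $\ell$ is one day.

\begin{table}[h]
\centering
\caption{Sharp bounds for a horizon of $H$ days}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $H=1$ & $H=5$ & $H=10$ & $H=22$\\
\midrule
Minimax ratio, daily data & 2.000 & 1.870 & 1.867 & 1.866\\
Minimax ratio, intraday data & 1.866 & 1.866 & 1.866 & 1.866\\
Largest reduction in linear risk from intraday data & 46.4\% & 14.8\% & 8.0\% & 3.8\%\\
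\bottomrule
\end{tabular}
\end{table}

The first two rows support the use of a kernel at the one-day horizon. Any function of past daily integrated covariances has worst-case ratio at least $2$. This includes a VHAR forecast on Cholesky factors with ideally chosen coefficients. The kernel $K_0$ has a smaller worst-case ratio and needs no estimation. For a trading day of $6.5$ hours its bandwidth is about $3.75$ hours. A well fitted VHAR can still beat $K_0$ in a particular model.

The last row is $\sqrt3/(2H+\sqrt3)$, and it limits what kernels can achieve. Mustafayeva and Wang (2019, Table 3) report reductions in Euclidean loss of about $58\%$ at both the daily and the weekly horizon. Their forecasts are nonlinear and their benchmark has a restricted lag structure, so this does not contradict Theorem \ref{thm:daily}. The theorem does show that, under Assumption \ref{as:cm}, no linear kernel forecast gains this much over the best linear daily forecast.

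\section{Concluding Remarks}\label{sec:concl}

For stationary reversible models and quadratic loss, we have shown that the exponential kernel with bandwidth $H/\sqrt3$ is a minimax forecast of integrated covariance. We have also found the largest possible cost of daily aggregation for linear forecasts. Neither constant depends on the number of assets. The results do not cover the quasi-likelihood loss, deterministic intraday patterns or microstructure noise, which are natural directions for further work.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amemiya, T. and Wu, R. Y. (1972). The effect of aggregation on prediction in the autoregressive model. \textit{J. Amer. Statist. Assoc.} 67, 628--632.

Andersen, T. G., Bollerslev, T. and Meddahi, N. (2004). Analytical evaluation of volatility forecasts. \textit{Internat. Econom. Rev.} 45, 1079--1110.

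Barndorff-Nielsen, O. E. and Shephard, N. (2001). Non-Gaussian Ornstein--Uhlenbeck-based models and some of their uses in financial economics. \textit{J. R. Stat. Soc. B} 63, 167--241.

Chiriac, R. and Voev, V. (2011). Modelling and forecasting multivariate realized volatility. \textit{J. Appl. Econometrics} 26, 922--947.

Corsi, F. (2009). A simple approximate long-memory model of realized volatility. \textit{J. Financ. Econometrics} 7, 174--196.

Donoghue, W. F. (1967). The interpolation of quadratic norms. \textit{Acta Math.} 118, 251--270.

Figueroa-L\'opez, J. E. and Li, C. (2020). Optimal kernel estimation of spot volatility of stochastic differential equations. \textit{Stochastic Process. Appl.} 130, 4693--4720.

Figueroa-L\'opez, J. E. and Wu, B. (2022). Kernel estimation of spot volatility with microstructure noise using pre-averaging. arXiv:2004.01865.

Foster, D. P. and Nelson, D. B. (1996). Continuous record asymptotics for rolling sample variance estimators. \textit{Econometrica} 64, 139--174.

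Ghysels, E., Santa-Clara, P. and Valkanov, R. (2006). Predicting volatility: getting the most out of return data sampled at different frequencies. \textit{J. Econometrics} 131, 59--95.

Hansen, L. P. and Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. \textit{Econometrica} 63, 767--804.

Kristensen, D. (2010). Nonparametric filtering of the realized spot volatility: a kernel-based approach. \textit{Econometric Theory} 26, 60--93.

L\"utkepohl, H. (1987). \textit{Forecasting Aggregated Vector ARMA Processes}. Springer.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \textit{Scand. J. Statist.} 36, 270--296.

Meddahi, N. (2001). An eigenfunction approach for volatility modeling. CIRANO working paper.

Mustafayeva, K. and Wang, W. (2019). Non-parametric estimation of spot covariance matrix with high-frequency data. arXiv:1905.08122.

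Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. \textit{J. Amer. Statist. Assoc.} 55, 299--306.

Tiao, G. C. (1972). Asymptotic behaviour of temporal aggregates of time series. \textit{Biometrika} 59, 525--531.

Working, H. (1960). Note on the correlation of first differences of averages in a random chain. \textit{Econometrica} 28, 916--918.
\par\endgroup

\begin{appendices}

\section{Proof of Theorem \ref{thm:minimax}}\label{app:1}

\subsection{Notation}

In all appendices we rescale time so that $H=1$, and we keep $p=\ell/\sqrt{12}$. Norms of functions are $L^2$ norms. A \textit{spline} is a continuous function on $[0,\infty)$ that is linear on each block. For $\lambda>0$ put
\[
y=1-e^{-\lambda},\qquad a=a(\lambda)=\frac y\lambda,\qquad
R(\lambda)=\int_0^1\left(\frac{1-e^{-\lambda u}}\lambda\right)^2du=\frac{2\lambda-2y-y^2}{2\lambda^3}.
\]
Then $R(\lambda)\to1/3$ as $\lambda\to0$, and $\lambda^2R(\lambda)\to1$ as $\lambda\to\infty$. For real $\varphi\in L^2(\mathbb R)$ let
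\begin{equation}\label{eq:Q}
Q_\lambda(\varphi)=\frac1{2\lambda}\iint\varphi(s)\varphi(t)e^{-\lambda|s-t|}ds\,dt=\frac1{2\pi}\int\frac{|\hat\varphi(\omega)|^2}{\lambda^2+\omega^2}d\omega ,
\end{equation}
and let $Q_\lambda(\cdot,\cdot)$ be the associated symmetric bilinear form.

For $w\in\mathbb R$ and a scalar kernel $K$, put $\varphi_{w,K}=w\one_{[-1,0)}-K\one_{(0,\infty)}$. For a matrix kernel $K$ and $x\in\mathbb R^m$, put $\varphi_i=\varphi_{x_i,(K^\top x)_i}$. Then
\[
x^\top(IC-F_K)=\sum_i\int\varphi_i(s)\left(V_i(-s)-\bar V_i\right)ds ,
\]
so Assumption \ref{as:cm} gives
\begin{equation}\label{eq:risk}
x^\top\cR(F_K)x=\sum_{i,k}\int2\lambda\,Q_\lambda(\varphi_i,\varphi_k)\,M_{ik}(d\lambda).
\end{equation}
For scalar $K$ this reads $\cR(F_K)=\int2\lambda Q_\lambda(\varphi_{1,K})M(d\lambda)$. Direct integration also gives $\Var(IC)=\int2(\lambda-y)\lambda^{-2}dM$ and $\Cov(IC,IC^-)=\int a^2dM$. Hence
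\begin{equation}\label{eq:naive}
\tfrac12\cR(IC^-)=\Var(IC)-\int a^2dM=\int2\lambda R(\lambda)M(d\lambda).
\end{equation}

\subsection{Upper bound}

By \eqref{eq:risk}, \eqref{eq:naive} and Lemma \ref{lem:models}, part (i) follows from
\begin{equation}\label{eq:goal}
Q_\lambda(\varphi_{1,K_\ell})\le(1+r)R(\lambda)\qquad\text{for all }\lambda>0 .
\end{equation}
Since $K_\ell\to K_0$ in $L^1$ as $\ell\to0$, we may assume $0<\ell\le1$. Put $\kappa=2r$, $z=e^{-\lambda\ell}$ and
\[
b=\frac{(1-q)(1-z)}{\ell(1-qz)},\qquad v_\ell=\frac\ell2\coth\frac{\lambda\ell}2 .
\]
As $(1-q)/(1+q)=r\ell$, we have $\|K_\ell\|^2=r$ and
\[
\frac1b=\frac\ell2\left(\frac{1+q}{1-q}+\frac{1+z}{1-z}\right)=\frac1\kappa+v_\ell .
\]
Summing geometric series gives $\int K_\ell(s)e^{-\lambda s}ds=b/\lambda$ and
\[
\iint K_\ell(s)K_\ell(t)e^{-\lambda|s-t|}ds\,dt
=\frac{\kappa}{\ell\lambda^2}\left[\lambda\ell-(1-z)+\frac{q(1-z)^2}{1-qz}\right]=\frac{\kappa(\lambda-b)}{\lambda^2}.
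\]
Therefore
\[
2\lambda^3Q_\lambda(\varphi_{1,K_\ell})=2(\lambda-y)-2yb+\kappa(\lambda-b),
\]
and \eqref{eq:goal} is equivalent to $(1+r)y^2+\kappa y\le(2y+\kappa)b$. Using $1/y=v_1+1/2$, we can write this as
\[
\frac1\kappa+v_\ell\le\frac{(v_1+\frac12)(2+\kappa v_1+r)}{\kappa v_1+\kappa+1}
=\frac1\kappa+v_1-\frac{1-r^2}{\kappa(\kappa v_1+\kappa+1)} .
\]
Since $(1-r^2)/\kappa^2=(1-\ell^2)/12\ge0$, it is enough to prove
\begin{equation}\label{eq:coth}
v_1-v_\ell\ge\frac{1-\ell^2}{12v_1}=(1-\ell^2)\frac{\cosh\lambda-1}{6\sinh\lambda}.
\end{equation}
The expansion $v_\ell=\lambda^{-1}+\sum_{k\ge1}2\lambda\ell^2/(\lambda^2\ell^2+4\pi^2k^2)$ shows that $v_\ell$ is a concave function of $\ell^2$. Its tangent at $\ell^2=1$ gives
\[
v_1-v_\ell\ge(1-\ell^2)\frac{\sinh\lambda-\lambda}{4(\cosh\lambda-1)} .
\]
Now \eqref{eq:coth} follows from
\[
3\sinh\lambda\,(\sinh\lambda-\lambda)-2(\cosh\lambda-1)^2=\sum_{k\ge3}\left(2^{2k-1}+4-6k\right)\frac{\lambda^{2k}}{(2k)!}\ge0 .
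\]

\subsection{Lower bound}\label{app:lower}

\textit{A Gaussian problem.} Fix $\epsilon\ge0$, with $\epsilon>0$ if $\ell=0$, and put $\sigma=\sqrt{\epsilon+p^2}$. Let $\beta>1$ and $\alpha=1/\beta$. Take independent stationary Ornstein--Uhlenbeck processes
\[
dZ_1=-\alpha Z_1dt+dB_1,\qquad dZ_2=-\beta Z_2dt+\beta\sqrt\epsilon\,dB_2 ,
\]
independent of $W$. Let $\cF_t$ be generated by $Z=(Z_1,Z_2)$ and the increments of $W$ up to $t$. Put $G=Z_1+Z_2$ and $Y=\int_0^1G(s)ds$. As $\beta\to\infty$,
\begin{equation}\label{eq:gor}
\Var(Y\mid\cF_0)=R(\alpha)+\epsilon\beta^2R(\beta)\to\tfrac13+\epsilon .
\end{equation}

Suppose first that $\ell=0$, and let $\cH$ be generated by $W$ and $(G(s))_{s\le0}$. The spectral density of $G$ is
\[
\frac{(1+\epsilon\beta^2)(k^2+\omega^2)}{2\pi(\alpha^2+\omega^2)(\beta^2+\omega^2)},\qquad
k^2=\frac{\beta^2(1+\epsilon\alpha^2)}{1+\epsilon\beta^2}\to\frac1\epsilon,\quad k>0 .
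\]
Its outer factor is $\sqrt{1+\epsilon\beta^2}\,(s+k)/((s+\alpha)(s+\beta))$. So the kernel of the innovation representation of $G$ is
\[
g(t)=\frac{\sqrt{1+\epsilon\beta^2}}{\beta-\alpha}\left[(k-\alpha)e^{-\alpha t}+(\beta-k)e^{-\beta t}\right].
\]
We have $\int_0^ug\to u+\sqrt\epsilon$ boundedly on $(0,1]$. Hence
\begin{equation}\label{eq:g0}
\Var(Y\mid\cH)=\int_0^1\left(\int_0^ug\right)^2du\to\tfrac13+\epsilon+\sigma .
\end{equation}

Suppose next that $\ell>0$, and let $L$ be a positive multiple of $\ell$. Let $\cH$ be generated by $W$, by $(Z(s))_{s\le-L}$ and by the block integrals of $G$ in $[-L,0]$. Given $Z(-L)$, these integrals and $Y$ are jointly Gaussian. As $\beta\to\infty$, their conditional covariance matrix converges to that obtained by replacing $G\,dt$ with $B_1dt+\sqrt\epsilon\,dB_2$, where $B_1(-L)=0$. The limiting covariance matrix of the block integrals is nonsingular. Therefore
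\begin{equation}\label{eq:g1}
\Var(Y\mid\cH)\to\tfrac13+\epsilon+P_L ,
\end{equation}
where $P_L$ is the least mean squared error in estimating $B_1(0)$ from the limiting block integrals.

A linear estimator with step kernel $K$ has mean squared error $\int_0^L(S^2+\epsilon S'^2)$, where $S(u)=1-\int_0^uK$ is a spline. Take the optimal $S$, and let $s_*$ be the least value of $|S|$ at the knots in $[0,L]$. Lemma \ref{lem:id}, applied up to that knot, gives $P_L\ge\sigma(1-s_*^2)$. Each block contributes at least $\ell s_*^2/3$ to $\int S^2$, so also $P_L\ge Ls_*^2/3$. Together these give
\begin{equation}\label{eq:PL}
P_L\ge\frac{\sigma}{1+3\sigma/L}.
\end{equation}

\textit{A covariance model.} Choose $\epsilon=(2-\ell^2)/6$. Then
\begin{equation}\label{eq:eps}
\sigma=\frac1{2r},\qquad\frac13+\epsilon=2\sigma^2,\qquad\frac{\frac13+\epsilon+\sigma}{\frac13+\epsilon}=1+r .
\end{equation}
By \eqref{eq:gor}--\eqref{eq:eps} we can fix $L$ and then $\beta$ so that $\Var(Y\mid\cH)>c\,\Var(Y\mid\cF_0)$. When $\ell=0$, put $L=0$.

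Take a symmetric matrix $D$ of operator norm at most $1$ with $\vech(D)^\top\Lambda\,\vech(D)>0$. Let $\chi(x)=\max(-1,\min(x,1))$. For $\eta>0$ set
\[
\Sigma(t)=2I+\chi(\eta G(t))D,\qquad\theta=\Sigma^{1/2},\qquad\mu=0,\qquad J=0 .
\]
This model satisfies Assumption \ref{as:model}(a). Its target is $IC=\vech(2I+\eta Y_\eta D)$, where $Y_\eta=\eta^{-1}\int_0^1\chi(\eta G(s))ds$. The conditional mean minimizes every quadratic risk. It therefore suffices to show that, for small $\eta$,
\begin{equation}\label{eq:need}
\E\Var(Y_\eta\mid\cG_\ell)\ge c\,\E\Var(Y_\eta\mid\cF_0)\quad\text{and}\quad \E\Var(Y_\eta\mid\cF_0)>0 .
\end{equation}

As $\eta\to0$, dominated convergence gives $Y_\eta\to Y$ in $L^2$. Hence $\E\Var(Y_\eta\mid\cF_0)\to\Var(Y\mid\cF_0)>0$. The event $E_\eta=\{\sup_{[-L,1]}|\eta G|\le1\}$ has probability tending to one. On this event $Y_\eta=Y$, and $\E[Y_\eta\mid\cG_\ell]$ agrees with an $\cH$-measurable variable $\tilde Y$. For every $N>0$,
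\begin{align*}
\E\Var(Y_\eta\mid\cG_\ell)&\ge\E\min\{(Y-\tilde Y)^2,N\}-N\,\mathrm P(E_\eta^c)\\
&\ge\E\min\{(Y-\E[Y\mid\cH])^2,N\}-N\,\mathrm P(E_\eta^c).
\end{align*}
The second step holds because $Y$ is Gaussian given $\cH$, and so symmetric and unimodal about its conditional mean. Letting $\eta\to0$ and then $N\to\infty$ gives $\liminf_{\eta\to0}\E\Var(Y_\eta\mid\cG_\ell)\ge\Var(Y\mid\cH)$. This proves \eqref{eq:need} and part (ii).

\subsection{Uniqueness}

For each $\lambda>0$, a two-state Markov chain gives a model satisfying Assumption \ref{as:model}(a) with $M$ concentrated at $\lambda$. In this model the risk of $F_K$ is $Q_\lambda(\varphi_{1,K})/R(\lambda)$ times the oracle risk. Put $\Psi(s)=1-\int_0^sK$. Monotone convergence in \eqref{eq:Q} and Plancherel's theorem give
\begin{equation}\label{eq:ends}
\lim_{\lambda\to\infty}\frac{Q_\lambda(\varphi_{1,K})}{R(\lambda)}=1+\|\Psi'\|^2,\qquad
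\lim_{\lambda\to0}\frac{Q_\lambda(\varphi_{1,K})}{R(\lambda)}=1+3\|\Psi\|^2 ,
\end{equation}
where the second limit may be infinite.

Under the hypothesis of (iii) we thus have $\|\Psi'\|^2\le r$ and $\|\Psi\|^2\le r/3$. In particular $\Psi(s)\to0$ as $s\to\infty$. With $\epsilon$ and $\sigma$ as in \eqref{eq:eps},
\[
\|\Psi\|^2+\epsilon\|\Psi'\|^2\le r\left(\tfrac13+\epsilon\right)=\sigma .
\]
If $\ell>0$, every square in the sum of Lemma \ref{lem:id} must vanish. This gives
\[
\Psi((j+1)\ell)=\frac{2\sigma-\ell}{2\sigma+\ell}\Psi(j\ell)=q\,\Psi(j\ell).
\]
If $\ell=0$, then $\|\Psi+\sigma\Psi'\|^2=\|\Psi\|^2+\epsilon\|\Psi'\|^2-\sigma\le0$, so $\Psi(s)=e^{-\sqrt3s}$. In both cases $K=K_\ell$. \qed

\section{Proof of Theorem \ref{thm:daily}}\label{app:2}

Put $C=1+3p=1+\sqrt3\,\ell/2$. Then $\gamma=C/(1+2p)$, and $\gamma^2\le C$ because $C\le(1+2p)^2$.

\subsection{A single rate}

For $\varphi=\varphi_{w,K}$ with scalar $K$, let $\varphi^\flat=\varphi_{w,K^\flat}$, where $K^\flat$ is given by \eqref{eq:flat} with $w$ in place of $HI$. The map $\varphi\mapsto\varphi^\flat$ is linear. We claim that
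\begin{equation}\label{eq:key}
Q_\lambda(\varphi^\flat)\le C\,Q_\lambda(\varphi)\qquad\text{for all }\lambda>0 .
\end{equation}
By homogeneity and continuity in $w$, we may take $w=1$. Let $\Psi(s)=1-\int_0^sK$, and let $\cS$ be the operator of Lemma \ref{lem:spline}. Comparing \eqref{eq:flat} with \eqref{eq:slopes} shows that, on $(0,\infty)$,
\[
\varphi=\Psi',\qquad\varphi^\flat=\cS(1,\gamma\Psi)' .
\]

Let $U$ attain the minimum in \eqref{eq:var} for $\varphi$, and put $u=U(0)$. By Lemma \ref{lem:var},
\begin{equation}\label{eq:low}
Q_\lambda(\varphi)\ge R(\lambda)+\frac{(u-a)^2}\lambda+Q^+,\qquad
Q^+=\int_0^\infty\left(U^2+\lambda^{-2}(\Psi'-U')^2\right).
\end{equation}

We now build a competitor $\tilde U\in H^1(\mathbb R)$ for $\varphi^\flat$. Choose $\tilde u$ by Lemma \ref{lem:ineq}. On $(-\infty,0]$ let $\tilde U$ be the minimizer in \eqref{eq:left} with boundary value $\tilde u$. On $[0,\infty)$ let $\tilde U=\cS(\tilde u,\gamma U)$. By linearity, $\varphi^\flat-\tilde U'=\cS(1-\tilde u,\gamma(\Psi-U))'$ on $(0,\infty)$. The two bounds of Lemma \ref{lem:spline} now give
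\begin{align*}
Q_\lambda(\varphi^\flat)&\le R(\lambda)+\frac{(\tilde u-a)^2}\lambda+p\tilde u^2+\frac{(1-\tilde u-\gamma(1-u))^2}{p\lambda^2}+\gamma^2Q^+\\
&\le R(\lambda)+3pR(\lambda)+C\frac{(u-a)^2}\lambda+CQ^+ ,
\end{align*}
where the second step is Lemma \ref{lem:ineq}. Together with \eqref{eq:low}, this proves \eqref{eq:key}.

\subsection{The matrix case and sharpness}

Fix $x\in\mathbb R^m$, and let $\varphi_1,\dots,\varphi_m$ be as in \eqref{eq:risk}. The corresponding functions for $K^\flat$ are $\varphi_1^\flat,\dots,\varphi_m^\flat$. Applying \eqref{eq:key} to their linear combinations shows that the matrix
\[
\left(CQ_\lambda(\varphi_i,\varphi_k)-Q_\lambda(\varphi_i^\flat,\varphi_k^\flat)\right)_{i,k}
\]
is positive semidefinite for each $\lambda$. The trace of a product of two positive semidefinite matrices is nonnegative. Hence \eqref{eq:risk} gives \eqref{eq:daily}.

The process $V$ is mean-square continuous, so its best linear forecast is an $L^2$ limit of kernel forecasts. Since $\cR_\ell^{\rm lin}\preceq\cR(F_{K^\flat})$ for each $K$, the upper bound in \eqref{eq:lin} follows. The lower bound holds because block aggregates are linear in the past of $V$.

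For sharpness, let $M$ be concentrated at the rate $\alpha$. Both matrices in \eqref{eq:lin} are then multiples of $M(\{\alpha\})$, and they depend only on second moments. Their ratio is therefore the same as for the Gaussian process $Z_1$ of Appendix \ref{app:lower}. For $Z_1$ the risk with the whole past is $R(\alpha)$, which tends to $1/3$ as $\alpha\to0$. The risk with block aggregates is at least $\Var(Y\mid\cH)$, taken with $\epsilon=0$ and $\sigma=p$. By \eqref{eq:g1} and \eqref{eq:PL} with $L$ arbitrarily large, its lower limit is at least $1/3+p$. So the ratio tends to $1+3p$. \qed

\section{Proof of Theorem \ref{thm:jumps}}\label{app:3}

\textit{Part (i).} Given $\mathcal V_\infty$, the increment $\Delta_iX$ is the sum of a centred Gaussian vector with covariance $\int_{t_{i-1}}^{t_i}\Sigma$ and an independent increment of $J$. Therefore
\[
Y_i=\int_{t_{i-1}}^{t_i}V(s)ds+c_\delta+\zeta_i,\qquad\E[\zeta_i\mid\mathcal V_\infty\vee\cF_{t_{i-1}}]=0 ,
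\]
for a constant vector $c_\delta$. The conditional covariance of $\zeta_i$ is a fixed quadratic polynomial in $\int_{t_{i-1}}^{t_i}V$. Hence $\Var(\zeta_i)=\delta\,\Xi$ for a matrix $\Xi\succeq0$ that does not depend on $i$.

The $\zeta_i$ are uncorrelated with each other and with $V$. It follows that $\widehat\cR^*=\cR^*+\Xi$ and, in the notation of \eqref{eq:risk},
\[
x^\top\widehat\cR(\widehat F_K)x=x^\top\cR(F_K)x+\sum_{i,k}\Xi_{ik}\int\varphi_i\varphi_k .
\]
For $K=K_\ell$ the last term is $(1+r)x^\top\Xi x$, since $\|K_\ell\|^2=r$. So the first claim follows from \eqref{eq:oracle}.

Multiplying \eqref{eq:key} by $\lambda^2$ and letting $\lambda\to\infty$ gives $\|\varphi^\flat\|^2\le C\|\varphi\|^2$. The trace argument of Appendix \ref{app:2} therefore applies to the last term as well. With \eqref{eq:daily}, this proves the second claim.

\medskip\noindent\textit{Part (ii).} By \eqref{eq:oracle} it suffices to show that $\widehat F^{\,\rm thr}\to F_{K_0}$ in $L^2$. Put $w_i=K_0(-t_{i-1})$. The sums $\delta\sum w_i$ and $\delta\sum w_i^2$ are bounded. Let $N_i$ be the number of jumps in $(t_{i-1},t_i]$, and put
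\[
\xi_i=\int_{t_{i-1}}^{t_i}\theta\,dW,\qquad\xi_i'=\xi_i+\int_{t_{i-1}}^{t_i}\mu\,ds,\qquad E_i=\{N_i>0\}\cup\{\|\xi_i'\|^2>\varrho\}.
\]
The Burkholder--Davis--Gundy and Markov inequalities give, uniformly in $i$,
\[
\|\xi_i\|_{L^8}=O(\delta^{1/2}),\qquad\|\xi_i'-\xi_i\|_{L^4}=O(\delta),\qquad\mathrm P(E_i)=O(\delta+\delta/\varrho)=o(1).
\]
We also have
\[
\left\|\Delta_iX\Delta_iX^\top\one_{\{\|\Delta_iX\|^2\le\varrho\}}-\xi_i\xi_i^\top\right\|
\le\varrho N_i+\|\xi_i'\|^2\one_{E_i}+\|\xi_i'\xi_i'^\top-\xi_i\xi_i^\top\| .
\]
By H\"older's inequality the last two terms are $o(\delta)$ in $L^2$, so their weighted sum is $o(1)$. The $N_i$ are independent Poisson variables with mean $O(\delta)$, so $\varrho\sum w_iN_i=O(\varrho)$ in $L^2$.

The variables $\xi_i\xi_i^\top-\int_{t_{i-1}}^{t_i}\Sigma$ are martingale differences of $L^2$ norm $O(\delta)$. Their weighted sum is therefore $O(\delta^{1/2})$ in $L^2$. Finally, $\sum w_i\int_{t_{i-1}}^{t_i}V\to F_{K_0}$ in $L^2$, because the truncated step kernels converge to $K_0$ in $L^1$. \qed

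\section{Lemmas}

The factor two in the first lemma is classical in the reversible case. It is implicit in the moment formulas of Andersen et al.\ (2004).

\begin{lem}\label{lem:models}
Assumption \ref{as:model} implies Assumption \ref{as:cm} and $\cR(IC^-)\preceq2\cR^*$. Equality holds in case (a).
\end{lem}

\begin{proof}
By \eqref{eq:naive} we must identify $M$ and show that $\Var(\E[IC\mid\cF_0])\preceq\int a^2dM$.

In case (a) the semigroup is self-adjoint, so $P_t=\int e^{-\lambda t}\Pi(d\lambda)$ for a spectral measure $\Pi$ on $[0,\infty)$. Put $\tilde f=f-\bar V$ and $M_{ik}=\langle\tilde f_i,\Pi(\cdot)\tilde f_k\rangle$. Ergodicity excludes an atom at zero, so Assumption \ref{as:cm} holds. Moreover $\E[IC\mid\cF_0]-\bar V=(\int_0^1P_t\tilde f\,dt)(Z(0))$, which has variance $\int a^2dM$.

In case (b), by orthogonality it suffices to treat one scalar term. Write $g(t)=\int e^{-\lambda t}\nu(d\lambda)$ with $\nu\ge0$. The autocovariance at lag $t\ge0$ is $\int_0^\infty g(t+s)g(s)ds$. So Assumption \ref{as:cm} holds with $M(d\lambda)=\nu(d\lambda)\int(\lambda+\lambda')^{-1}\nu(d\lambda')$. Using $2a(\lambda)a(\lambda')\le a(\lambda)^2+a(\lambda')^2$, we obtain
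\[
\Var(\E[IC\mid\cF_0])=\iint\frac{a(\lambda)a(\lambda')}{\lambda+\lambda'}\nu(d\lambda)\nu(d\lambda')\le\int a^2dM .\qedhere
\]
\end{proof}

For a spline $S$, let $\bar S_j$ and $S_j'$ denote its mean and its slope on the $j$-th block.

\begin{lem}\label{lem:id}
Let $\epsilon\ge0$ and $\sigma=\sqrt{\epsilon+p^2}$. For every spline $S$ and every integer $n\ge0$,
\[
\int_0^{n\ell}(S^2+\epsilon S'^2)=\sigma\left(S(0)^2-S(n\ell)^2\right)+\ell\sum_{j<n}(\bar S_j+\sigma S_j')^2 .
\]
\end{lem}

\begin{proof}
The integral over the $j$-th block is $\ell(\bar S_j^2+\sigma^2S_j'^2)$. Also $2\ell\bar S_jS_j'=S((j+1)\ell)^2-S(j\ell)^2$. Complete the square and sum over $j$.
\end{proof}

\begin{lem}\label{lem:spline}
Let $s_0\in\mathbb R$, and let $\Psi$ be locally absolutely continuous on $[0,\infty)$, with block means $\bar\Psi_j$. There is a unique spline $S=\cS(s_0,\Psi)$ such that $S(0)=s_0$ and $\bar S_j+pS_j'=\bar\Psi_j$ for all $j$. It is linear in $(s_0,\Psi)$. With $S_{-1}'=0$, its slopes satisfy
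\begin{equation}\label{eq:slopes}
\ell(AS_j'+BS_{j-1}')=\int_0^\infty h_j\Psi'+(\Psi(0)-s_0)\one_{\{j=0\}} .
\end{equation}
Moreover,
\[
\|S\|^2\le ps_0^2+\|\Psi\|^2,\qquad\|S'\|^2\le\frac{(s_0-\Psi(0))^2}p+\|\Psi'\|^2 .
\]
\end{lem}

\begin{proof}
The condition on the $j$-th block reads $S(j\ell)+\ell AS_j'=\bar\Psi_j$. This determines the slopes recursively and linearly. Taking differences gives \eqref{eq:slopes}, because $\bar\Psi_0-\Psi(0)=\int h_0\Psi'$ and $\bar\Psi_j-\bar\Psi_{j-1}=\int h_j\Psi'$ for $j\ge1$.

Lemma \ref{lem:id} with $\epsilon=0$ gives $\|S\|^2\le ps_0^2+\ell\sum_j\bar\Psi_j^2$. The first bound follows by Jensen's inequality.

For the second bound we may assume $\Psi'\in L^2$. In the Hilbert space $\mathbb R\oplus L^2(0,\infty)$ put
\[
\psi=\left(\frac{\Psi(0)-s_0}{\sqrt p},\Psi'\right),\qquad e_0=(\sqrt p,h_0),\qquad e_j=(0,h_j)\quad(j\ge1).
\]
The only nonzero inner products among the $e_j$ are
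\begin{gather*}
\|e_0\|^2=p+\frac\ell3=\ell A^2,\qquad\|e_j\|^2=\frac{2\ell}3=\ell(A^2+B^2)\quad(j\ge1),\\
\langle e_j,e_{j+1}\rangle=\frac\ell6=\ell AB\quad(j\ge0).
\end{gather*}
So the Gram matrix of $e_0,\dots,e_{n-1}$ is $\ell\,\Gamma\Gamma^\top$, where $\Gamma$ is the lower bidiagonal matrix with diagonal entries $A$ and subdiagonal entries $B$. By \eqref{eq:slopes}, the vector $(\langle\psi,e_j\rangle)_{j<n}$ equals $\ell\,\Gamma(S_j')_{j<n}$. The projection of $\psi$ on the span of $e_0,\dots,e_{n-1}$ therefore has squared norm $\ell\sum_{j<n}S_j'^2$. This is at most $\|\psi\|^2$ for every $n$.
\end{proof}

The first formula of the next lemma is a standard device in the interpolation of quadratic norms; see Donoghue (1967) for that theory.

\begin{lem}\label{lem:var}
For $\varphi\in L^2(\mathbb R)$,
\begin{equation}\label{eq:var}
Q_\lambda(\varphi)=\min_{U\in H^1(\mathbb R)}\int_{\mathbb R}\left(U^2+\lambda^{-2}(\varphi-U')^2\right).
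\end{equation}
If $\varphi=\one_{[-1,0)}$ on $(-\infty,0)$, then for every $u\in\mathbb R$
\begin{equation}\label{eq:left}
\min_{U\in H^1(-\infty,0),\ U(0)=u}\ \int_{-\infty}^0\left(U^2+\lambda^{-2}(\varphi-U')^2\right)=R(\lambda)+\frac{(u-a)^2}\lambda .
\end{equation}
\end{lem}

\begin{proof}
For \eqref{eq:var}, take Fourier transforms and minimize at each frequency. The minimizer is $\hat U=-i\omega\hat\varphi/(\lambda^2+\omega^2)$.

For \eqref{eq:left}, let $U_0(s)=\int_{-\infty}^se^{-\lambda(s-t)}\varphi(t)dt$. Then $\varphi=U_0'+\lambda U_0$, $U_0(0)=a$ and $\int_{-\infty}^0U_0^2=R(\lambda)$. With $U=U_0+f$, the integrand equals
\[
U_0^2+(U_0+f-f'/\lambda)^2+(f^2)'/\lambda .
\]
The first and last terms integrate to the right side of \eqref{eq:left}. The middle term vanishes for the solution of $f'=\lambda(U_0+f)$ with $f(0)=u-a$, and this solution decays exponentially at $-\infty$.
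\end{proof}

\begin{lem}\label{lem:ineq}
Let $\lambda,p>0$, $t=p\lambda$, $C=1+3p$ and $\gamma=C/(1+2p)$. For every $u\in\mathbb R$ there is $\tilde u\in\mathbb R$ such that
\[
(\tilde u-a)^2+t\tilde u^2+\frac{(1-\tilde u-\gamma(1-u))^2}t\le3tR(\lambda)+C(u-a)^2 .
\]
\end{lem}

\begin{proof}
Put $a_0=a-e^{-\lambda}=a\lambda+a-1$. We first show that
\begin{equation}\label{eq:two}
(3a-1)^2\le a^2(4+\lambda^2),\qquad a^2+\frac{a_0^2}\lambda\le3R(\lambda).
\end{equation}
The first bound holds because $1\le1/a\le1+\lambda$, so that $|3-1/a|\le\max(2,\lambda)$. For the second, let $g(s)=(1-e^{-\lambda s})/\lambda$. Since $g''=-\lambda g'$,
\[
\frac d{ds}\left[3\int_0^sg^2-sg^2-\frac{(g-sg')^2}\lambda\right]=2(g-sg')^2\ge0 .
\]
The bracket vanishes at $s=0$, and its value at $s=1$ is $3R(\lambda)-a^2-a_0^2/\lambda$.

Now put $k=1+2p$. The minimum over $\tilde u$ of the left side of the lemma is
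\begin{equation}\label{eq:min}
\frac{ta^2}{1+t}+\frac{(\gamma(u-a)+\xi)^2}{\gamma^2/C+\tau}\le\frac{ta^2}{1+t}+C(u-a)^2+\frac{\xi^2}\tau ,
\end{equation}
where the inequality is Cauchy--Schwarz and
\begin{align*}
\xi&=\frac{at}{1+t}-(\gamma-1)(1-a)=\frac{p\,[a_0+p\lambda(3a-1)]}{k(1+t)},\\
\tau&=1-\frac{\gamma^2}C+\frac{t^2}{1+t}=\frac{p(1+4p)(1+t)+k^2t^2}{k^2(1+t)}\ge\frac{p\,[1+p(4+\lambda^2)]}{k^2(1+t)} .
\end{align*}
By Cauchy--Schwarz again and the first bound in \eqref{eq:two},
\[
\frac{\xi^2}\tau\le\frac p{1+t}\left[a_0^2+\frac{p\lambda^2(3a-1)^2}{4+\lambda^2}\right]\le\frac t{1+t}\left[\frac{a_0^2}\lambda+ta^2\right].
\]
Hence \eqref{eq:min} is at most $t(a^2+a_0^2/\lambda)+C(u-a)^2$. The second bound in \eqref{eq:two} completes the proof.
\end{proof}

\end{appendices}
\end{document}
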